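# Counting the Covering Schemes Needed for Fairness in Robust Graph Covering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions on social networks often rely on monitors who may become unavailable, and they must protect every demographic group. A known approach to this problem prepares $K$ covering schemes in advance and uses the best one that survives. We determine how large $K$ must be to retain a fraction $1-\varepsilon$ of both the optimal coverage and the fairness level, with $C$ groups and at most $J$ failures. The answer does not depend on the size of the network or the number of monitors. For fixed $J$, it is $\Theta(\varepsilon^{-J}C^{J/(J+1)})$. For growing $J$, we give a closed form governed by a ruin probability, in which the exponent of $C$ drops to $1/2$ when $\log C=o(J)$. We also find the tight order for separate failure budgets, and for the worst upward closed uncertainty set, where it is $\Theta(\varepsilon^{-J}C^{J/2})$.

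## 1 Introduction

**Motivation.** Rahmattalabi et al. [12] study how to select monitors in a social network so that many individuals, and a prescribed share of every group, remain covered after some monitors fail. Their method is $K$-adaptability. The planner commits to $K$ lists of individuals, called covering schemes. Each list must be fair, and in every failure scenario some list must be covered in full. Their experiments use $K\le 3$, and they give no bound on the resulting loss.

Fairness affects this approximation in a particular way. Monitors that are interchangeable for the population as a whole may be indispensable to a small group, and a single scheme has to serve all groups at once. Besides its price in coverage, fairness therefore has a price in adaptability. We ask: *how does the number of schemes needed grow with the number of protected groups?* To our knowledge, this question has not been studied.

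| Failure model | Regime | Schemes needed for accuracy $1-\varepsilon$ |
|---|---|---|
| At most $J$ failures | $J$ fixed | $\Theta(\varepsilon^{-J}C^{J/(J+1)})$ |
| At most $J$ failures | $\varepsilon$ fixed, $\log C=o(J)$ | $\varepsilon^{-J}C^{1/2+o(1)}$, up to powers of $J$ |
| At most $J_i$ failures in block $i$ | $J=\sum_iJ_i$ fixed | $\Theta(\varepsilon^{-J}C^{\sum_iJ_i/(J_i+1)})$ |
| Worst upward closed set with at most $J$ failures | $J$ fixed | $\Theta(\varepsilon^{-J}C^{J/2})$ |

*Table 1: Worst-case number of covering schemes over all networks with $C$ groups.*

**Proposed Approach and Contributions.** We view a scheme as a set of monitors that the planner can afford to lose, and we cover all failure scenarios by such sets. Our contributions, summarized in Table 1, are as follows. *(i)* We show that a number of schemes independent of the network suffices, and we find its order in $C$ and $\varepsilon$ jointly for each $J$. *(ii)* For growing $J$, we determine this number up to factors polynomial in $J$, $1/\varepsilon$ and $C^{1/J}$. *(iii)* We show that the more general uncertainty sets admitted in [12] can raise the exponent of $C$ to $J/2$, and no further. *(iv)* As a tool, we prove a hypergraph covering bound with no dependence on the number of vertices.

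**Related Work.** We draw on three areas.

*Finite Adaptability.* When only the objective is uncertain, a number of policies linear in the dimension is exact [5], and approximation guarantees are known for fewer [7]. Graph covering has uncertain constraints, in which case every feasible policy may be needed [5]. Kurtz [8] gives exact and approximate bounds for uncertain constraints and convex uncertainty sets, in terms of the dimension of the uncertainty and a number of recourse-stable regions. For finite uncertainty sets, he shows that computing the least exact $K$ is NP-hard. For general linear problems, even polynomially many policies can perform poorly [2]. Our bounds concern a discrete uncertainty set, are free of the dimension, and come with matching lower bounds.

*Covering by Independent Sets.* With one group and identical monitors having disjoint neighborhoods, our question becomes the classical problem of covering designs [3]. For $J=1$ it contains the fact that a graph with $m$ edges has chromatic number $O(\sqrt m)$. Lokshtanov et al. [9] cover the small independent sets of a degenerate graph by few independent sets. Rödl and Sales [13] cover the non-edges of a bounded-degree hypergraph in the same way. Both bounds carry a logarithm of the number of vertices. Our Proposition 1 treats weighted edges of arbitrary sizes above $J$ and has no such factor.

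*Probabilistic Tools.* We describe unaffordable losses by fractional covers, as in Talagrand's fractional expectation thresholds [14]. Sampling at random and then repairing each piece is in the spirit of Chazelle and Friedman [1]. Our random exposure of monitors is inspired by Karger's contraction argument [6]. The ruin estimate uses the classical exponential change of measure of Cramér and Wald.

## 2 Fair and Robust Covering with $K$ Schemes

We use the model of [12] in set notation. A directed graph has node set $\mathcal N$, partitioned into groups $\mathcal N_1,\dots,\mathcal N_C$, and we put $\mathcal N_0:=\mathcal N$. The nodes able to cover $n$ form the set $\delta(n)$. Given a set $X$ of at most $I$ monitors and a set $T$ of failed nodes, let
$$S_n:=\delta(n)\cap X,\qquad \operatorname{cov}(T):=\{n:S_n\not\subseteq T\},\qquad f_c(T):=|\operatorname{cov}(T)\cap\mathcal N_c|.$$

The possible *failure sets* form a nonempty family $\mathcal F$ that is closed under taking subsets. This is the same as an upward closed set of availability vectors. Until Section 4, $\mathcal F$ consists of all sets of size at most $J$, where $J\ge1$. The fair and robust problem is
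$$\mathrm{OPT}(W):=\max_{|X|\le I}\Big\{\min_{F\in\mathcal F}f_0(F)\;:\;f_c(F)\ge W|\mathcal N_c|\ \ \forall c\ge1,\ F\in\mathcal F\Big\}.$$

Its $K$-adaptability counterpart selects $X$ together with schemes $Y_1,\dots,Y_K\subseteq\mathcal N$ satisfying $|Y_k\cap\mathcal N_c|\ge W|\mathcal N_c|$ for all $k$ and $c$. It maximizes
$$\min_{F\in\mathcal F}\ \max\{|Y_k|:Y_k\subseteq\operatorname{cov}(F)\},$$
where $\max\emptyset=-\infty$. We denote its value by $\mathrm{OPT}_K(W)$.

**Definition 1.** Let $0<\varepsilon<1$. We say that *$K$ schemes suffice* for an instance that is feasible at level $W$ if
$$\mathrm{OPT}_K((1-\varepsilon)W)\ge(1-\varepsilon)\,\mathrm{OPT}(W).$$
We write $K(C,J,\varepsilon)$ for the least $K$ that suffices for all feasible instances with at most $C$ groups.

For fixed $X$, let $g_c:=\min_{F\in\mathcal F}f_c(F)$. A set $T\subseteq X$ is *$c$-bad* if $f_c(T)<(1-\varepsilon)g_c$. It is *acceptable* if it is not $c$-bad for any $c\in\{0,\dots,C\}$. A collection of sets *covers* a family if every member of the family is contained in one of the sets. The following reduction holds for any $\mathcal F$. Full proofs of all statements appear in the supplemental material.

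**Lemma 1.** *(a) If $X$ is optimal and $K$ acceptable sets cover the failure sets inside $X$, then $K$ schemes suffice.*

*(b) Fix a set $X$, the failure sets inside it, and sets $B_1,\dots,B_C\subseteq X$ with $g_c:=\min_F|B_c\setminus F|>0$. There is a feasible instance with $C$ groups for which $K$ schemes suffice only if the failure sets inside $X$ are covered by at most $K$ sets $T\subseteq X$ satisfying*
$$|B_c\setminus T|\ge(1-\varepsilon)g_c\qquad\forall c\ge1.\tag{1}$$

With failure budget $J$, condition (1) reads $|T\cap B_c|\le J+\varepsilon(|B_c|-J)$. Taking $B_1=X$ and $\varepsilon=0$ shows that exactness can require $\binom IJ$ schemes. Some slack is thus necessary for a bound independent of the network.

## 3 Price of Group Fairness in Covering Schemes

Our upper bounds rest on one covering result. For nonnegative weights $\omega$ on the subsets of a finite set $X$, write $\omega[T]:=\sum_{A\subseteq T}\omega(A)$. Implied constants are absolute unless they carry a subscript.

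**Proposition 1.** *Suppose that $\omega$ is supported on sets of size at least $J+1$, and that $\sum_A\omega(A)p^{|A|}\le M$ for some $0<p\le1$. Then the subsets of $X$ of size at most $J$ are covered by $O(J^5)(1+M)p^{-J}$ sets $T$ with $\omega[T]<1$.*

For example, a hypergraph with $m\ge1$ edges, all larger than $J$, has $O(J^5m^{J/(J+1)})$ independent sets that cover all $J$-sets of vertices.

**Fixed Number of Failures.** We begin with the regime of the experiments in [12].

**Theorem 1.** *For all $C,J\ge1$ and $0<\varepsilon<1$,*
$$\varepsilon^{-J}\max\big\{1,\ (7J)^{-J}C^{J/(J+1)}\big\}\ \le\ K(C,J,\varepsilon)\ \le\ O(J^5)\,\varepsilon^{-J}C^{J/(J+1)}.$$

*Proof Sketch.* For each group, we draw $J+1$ monitors by repeatedly removing a monitor of a random individual who is still covered. Any bad set contains the whole draw with probability at least $\varepsilon^{J+1}$, which supplies the weights for Proposition 1. For the lower bound, we arrange the groups so that any $J+1$ failures are unaffordable for one of them. ∎

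In particular, for fixed $C$ the answer is $\varepsilon^{-J}$ up to a polynomial in $J$.

**Growing Number of Failures.** Theorem 1 suggests that the dependence on $C$ becomes linear for large $J$. This turns out to require an extremely large number of groups. For $C\ge2$, define
$$\lambda:=\frac{\ln C}{(1-\varepsilon)J},\qquad \Phi(C):=\left(\frac{e^{\lambda}-1}{e^{\varepsilon\lambda}-1}\right)^{J}=\sqrt C\left(\frac{\sinh(\lambda/2)}{\sinh(\varepsilon\lambda/2)}\right)^{J}.$$

**Theorem 2.** *For all $C\ge2$, $J\ge1$ and $0<\varepsilon<1$,*
$$\Omega\big(\varepsilon^4J^{-7}C^{-2/J}\big)\,\Phi(C)\ \le\ K(C,J,\varepsilon)\ \le\ O\big(J^7C^{1/J}\big)\,\Phi(C).$$

*Proof Sketch.* Put each monitor in $T$ with probability $p$. A group served by $b$ identical monitors with disjoint neighborhoods objects when more than $J+\varepsilon(b-J)$ of them lie in $T$. Finding the worst $b$ is a ruin problem for a random walk, and the ruin probability is about $1/C$ when $p^{-J}=\Phi(C)$. Random groups of the critical size give the lower bound. For the upper bound, a correlation inequality shows that overlapping neighborhoods are essentially no worse. ∎

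Convexity of $\sinh$ and the bounds $x\le\sinh x\le xe^{x^2/6}$ give
$$\varepsilon^{-J}\sqrt C\ \le\ \Phi(C)\ \le\ \varepsilon^{-J}\sqrt C\,\exp\!\left(\frac{(\ln C)^2}{24(1-\varepsilon)^2J}\right).$$
This yields the square-root law in Table 1. More generally, for fixed $\varepsilon$, Theorem 2 is tight up to powers of $J$ whenever $\log C=O(J\log J)$. That range contains the transition of the exponent of $C$ from $1/2$ to $1$.

## 4 General Uncertainty Sets

The formulation in [12] admits any upward closed uncertainty set, such as one with separate availability requirements for different parts of the network. Such sets can make fairness much more expensive, even when they allow fewer scenarios.

**Theorem 3.** *Fix $J\ge1$, and let $C\ge J$ and $0<\varepsilon<1$.*

*(a) Suppose the nodes are split into $m$ blocks, with at most $J_i\ge1$ failures in block $i$ and $\sum_iJ_i=J$. The least number of schemes that always suffices is*
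$$\Theta_J\big(\varepsilon^{-J}C^{\sum_iJ_i/(J_i+1)}\big).$$

*(b) Over all families $\mathcal F$ whose members have size at most $J$, this number is $\Theta_J(\varepsilon^{-J}C^{J/2})$.*

*Proof Sketch.* We first replace each group by additive weights of total mass $O_J(1/\varepsilon)$. Part (a) then follows block by block. For (b), we weight each pair of monitors by how much the groups rely on both. We branch on monitors of large weighted degree and color the others at random. Each union of $J$ color classes needs only boundedly many schemes in expectation. ∎

**Conclusion.** For fair and robust covering, the number of schemes needed is controlled by the number of groups, the accuracy and the failure model, whatever the size of the network. Our bounds are worst-case, so they are compatible with the good performance of small $K$ reported in [12]. They concern the quality of the approximation and do not make selecting the monitors tractable. We have not determined the best constants in terms of $J$.

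## A Supplemental Material: Proof of the Statement in Section 2

*Proof of Lemma 1.* (a) Given acceptable sets $T_k$, put $Y_k:=\operatorname{cov}(T_k)$. If $F\cap X\subseteq T_k$, then $Y_k\subseteq\operatorname{cov}(F)$. Moreover $|Y_k\cap\mathcal N_c|\ge(1-\varepsilon)g_c$, where $g_c\ge W|\mathcal N_c|$ for $c\ge1$ and $g_0=\mathrm{OPT}(W)$.

(b) For each $c$ and $v\in B_c$, create a node $(v,c)$ in group $c$ that only $v$ can cover. There are no other edges. Place $X$ in group 1, and add isolated nodes so that $|\mathcal N_c|=Lg_c$ for a common large integer $L$. Let $I=|X|$ and $W=1/L$. Selecting $X$ is feasible. Failures of the added nodes have no effect, so the failure model may be extended to them in any way.

Consider any solution of the counterpart at level $(1-\varepsilon)W$ with finite value, and discard the schemes that are never usable. The remaining schemes contain only nodes of the form $(v,c)$. Let $T_k$ be the set of $v\in X$ such that no $(v,c)$ belongs to $Y_k$. If $F\subseteq X$ and $Y_k\subseteq\operatorname{cov}(F)$, then $F\subseteq T_k$. Finally,
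$$|B_c\setminus T_k|\ge|Y_k\cap\mathcal N_c|\ge(1-\varepsilon)g_c.\qquad∎$$

## B Supplemental Material: Proofs of Statements in Section 3

### B.1 Supporting Results

**Lemma 2.** *If $\omega$ is supported on sets of size at least $J+1$ and $\omega[X]\le M$, then the sets of size at most $J$ are covered by $O(J^3)(1+M)$ sets $T$ with $\omega[T]<1$.*

*Proof.* We first shrink the ground set. Let $r:=\lfloor J(J+1)M\rfloor+1$ and take a uniformly random map $\pi:X\to[r]$. A set $A$ in the support has $|\pi(A)|\le J$ with probability at most $\binom{J+1}2/r$. We may therefore fix $\pi$ so that these sets have total weight less than $1/2$. Push the other weights forward along $\pi$ to obtain $\omega'$. It is supported on sets of size at least $J+1$ and has total weight at most $M$.

If $\omega'[T]\le1/2$, then $\omega[\pi^{-1}(T)]<1$. So it suffices to cover the at most $r^J$ nonempty subsets of $[r]$ of size at most $J$ by sets with $\omega'[T]\le1/2$.

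We do this greedily. Let $\mu(T)$ be the fraction of the still uncovered sets that lie in $T$. Put $\theta:=1-1/(2J+2)$ and $Z:=1+4JM$, and choose $T\subseteq[r]$ to maximize
$$\mu(T)\,(1+4J\omega'[T])^{-\theta}.$$
Comparison with $[r]$ gives $\mu(T)\ge Z^{-\theta}$.

Let $\sigma:=\omega'[T]$ and $\sigma_v:=\sigma-\omega'[T\setminus\{v\}]$. By maximality and concavity, each $v\in T$ satisfies
$$1-\frac{\mu(T\setminus\{v\})}{\mu(T)}\ \ge\ 1-\Big(1-\frac{4J\sigma_v}{1+4J\sigma}\Big)^{\theta}\ \ge\ \frac{4J\theta\sigma_v}{1+4J\sigma}.$$
Sum over $v\in T$. The left side sums to at most $J$, while $\sum_v\sigma_v\ge(J+1)\sigma$. Hence $J(1+4J\sigma)\ge4J(J+\tfrac12)\sigma$, which means $\sigma\le1/2$.

Each round thus covers at least a fraction $Z^{-\theta}$ of what remains, so $1+JZ^\theta\ln r$ rounds suffice. Since $r\le JZ$ and $\ln Z\le(2J+2)Z^{1-\theta}$, this is $O(J^2Z)$. ∎

*Proof of Proposition 1.* We use the Lovász–Stein theorem [10, 11]: a set system with a fractional cover of weight $\tau^*$, whose sets have at most $D$ elements, has a cover by at most $(1+\ln D)\tau^*$ sets.

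Let $k:=J^2+J$ and $r:=\lceil k/p\rceil\le(k+1)/p$. By that theorem, the $J$-subsets of $[r]$ are covered by at most
$$\Big(1+\ln\binom kJ\Big)\frac{\binom rJ}{\binom kJ}\ \le\ (1+k)\Big(\frac{k+1}{p(J^2+1)}\Big)^J=O(J^2)\,p^{-J}$$
sets of size $k$.

Map $X$ to $[r]$ uniformly at random and take the preimages of these sets. They cover all subsets of $X$ of size at most $J$. Each preimage $V$ contains the elements of $X$ independently with probability $k/r\le p$, so $\mathbb E\,\omega[V]\le M$. Apply Lemma 2 inside every $V$. The expected total number of sets is $O(J^5)(1+M)p^{-J}$. ∎

Indices $c$ with $g_c=0$ have no bad sets, and we omit them in the rest of this appendix.

**Lemma 3.** *Fix $c$. Every $A\subseteq X$ has a random superset $A^+\subseteq X$ of size $\max\{|A|,J+1\}$ such that, for every $c$-bad $T\supseteq A$,*
$$\mathbb P(A^+\subseteq T)\ge\varepsilon^{|A^+|-|A|}.$$

*Proof.* Start with $F=A$. While $|F|\le J$, choose a uniformly random $n\in\operatorname{cov}(F)\cap\mathcal N_c$ and add to $F$ the first element of $S_n\setminus F$ in a fixed order. This is possible because $f_c(F)\ge g_c>0$.

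If $F\subseteq T$ and $T$ is $c$-bad, then $n\notin\operatorname{cov}(T)$ with probability $1-f_c(T)/f_c(F)>\varepsilon$. In that case $S_n\subseteq T$, so the new element lies in $T$. ∎

### B.2 Fixed Number of Failures

*Proof of Theorem 1.* **Upper bound.** Fix an optimal $X$. Let $A_c$ be the random set that Lemma 3 produces from $\emptyset$ for index $c$, and put
$$\omega(A):=\varepsilon^{-(J+1)}\sum_c\mathbb P(A_c=A).$$
Every bad set $T$ has $\omega[T]\ge1$. Proposition 1 applies with $p=\varepsilon(C+1)^{-1/(J+1)}$ and $M=1$. The bound follows from Lemma 1(a).

**Lower bounds.** A $t$-subset of an $r$-set contains at most a fraction $(t/r)^J$ of its $J$-subsets. Lemma 1(b) with $B_1=X$ and $|X|=r$ therefore gives $K\ge(r/(J+\varepsilon r))^J$. Letting $r\to\infty$ yields $K\ge\varepsilon^{-J}$.

Next, let $h\ge1$ be the largest integer such that $b:=(J+1)h$ satisfies $\varepsilon(b-J)<1$. Maximality gives $b+1\ge1/\varepsilon$, so $b\ge2/(3\varepsilon)$. Let $q\ge J+1$ be the largest integer with $\binom q{J+1}\le C$. From
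$$C<\binom{q+1}{J+1}\le\Big(\frac{e(q+1)}{J+1}\Big)^{J+1}$$
we get $q\ge\frac{2(J+1)}{3e}C^{1/(J+1)}$.

Let $X$ consist of $q$ parts of size $h$, and let the sets $B_c$ be all unions of $J+1$ parts. Then
$$|X|=\frac{qb}{J+1}\ge\frac{C^{1/(J+1)}}{7\varepsilon}.$$
Any $J+1$ elements of $X$ lie in a common $B_c$, so (1) forces $|T|\le J$. Hence $K\ge\binom{|X|}J\ge(|X|/J)^J$. ∎

### B.3 Growing Number of Failures

We regard $\lambda$ and $\Phi$ as functions of a real argument $C\ge2$, and set
$$\varphi:=e^{(1-\varepsilon)\lambda}=C^{1/J},\qquad w:=1-e^{-\lambda},\qquad z:=\frac{1-e^{-\varepsilon\lambda}}{w},\qquad p_0:=\frac z\varphi=\frac{e^{\varepsilon\lambda}-1}{e^\lambda-1}.$$
Then $\Phi(C)=p_0^{-J}=Cz^{-J}$. We have $z<1$, and convexity gives $p_0\le\varepsilon$. Also
$$\min\{w,\,1-p_0\}\ge1-1/\varphi\ge1-2^{-1/J}\ge\frac1{2J}.\tag2$$

The power series of $z=(1-(1-w)^\varepsilon)/w$ in $w$ has positive coefficients and begins $\varepsilon+\varepsilon(1-\varepsilon)w/2$. Consequently,
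$$z-\varepsilon\ge\frac{\varepsilon(1-\varepsilon)}{4J},\qquad \Phi(C)/C\text{ is nonincreasing in }C,\qquad \Phi(C)/C\le\varepsilon^{-J}.\tag3$$

*Proof of Theorem 2.* **Upper bound.** Fix an optimal $X$. Let $p:=e^{-1/J}p_0$ and $\eta:=1/(2J^2)$, and define
$$\psi(x):=\ln\big(e^{-x}+(1-e^{-x})/p\big).$$
This function is increasing and concave on $[0,\infty)$, and $\psi(0)=0$. Thus $\psi(xy)\ge\min\{1,y\}\psi(x)$ for $x,y\ge0$. By (2),
$$e^{\psi(\varepsilon\lambda)}=\varphi\,(1-w+we^{1/J})\ge\varphi(1+\eta).\tag4$$

For each $c$ and each integer $s\ge1$, sample the nodes of $\mathcal N_c$ independently with probability $1-e^{-t}$, where $t:=\lambda s/g_c$. Let $A_{c,s}$ be the union of the sets $S_n$ over the sampled nodes. We claim that for every $c$-bad $T$ there is an $s$ with
$$\mathbb E\big[p^{-|A_{c,s}|}\,\mathbb I(A_{c,s}\subseteq T)\big]\ \ge\ \varphi^{J-1}(1+\eta)^s.\tag5$$

Call $n\in\mathcal N_c$ *lost* if $S_n\subseteq T$. For $v\in T$, let $d_v$ be the number of lost nodes $n$ with $v\in S_n$. Since $T$ is bad, $|T|>J$. Let $F$ consist of $J$ elements of $T$ with the largest values $d_v$. Then
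$$\sum_{v\in T\setminus F}d_v\ \ge\ f_c(F)-f_c(T)\ >\ \varepsilon g_c.$$
Put $d:=\max_{v\in T\setminus F}d_v>0$ and $s:=\lceil\varepsilon g_c/d\rceil$. It follows that
$$\sum_{v\in T}\min\{1,d_v/d\}\ge J+s-1,\qquad td\ge\varepsilon\lambda.\tag6$$

The event $A_{c,s}\subseteq T$ says that no node of $\operatorname{cov}(T)\cap\mathcal N_c$ is sampled. It has probability $e^{-tf_c(T)}\ge\varphi^{-s}$ and is independent of the sampling of the lost nodes. Conditionally on it, each $v\in T$ belongs to $A_{c,s}$ with probability $1-e^{-td_v}$.

Harris's inequality [4] states that, for nonnegative increasing functions of independent variables, the expectation of the product is at least the product of the expectations. We apply it to the functions $p^{-\mathbb I(v\in A_{c,s})}$, $v\in T$. Together with (4) and (6), it shows that the left side of (5) is at least
$$\varphi^{-s}\exp\Big(\sum_{v\in T}\psi(td_v)\Big)\ \ge\ \varphi^{-s}\big(\varphi(1+\eta)\big)^{J+s-1}.$$
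This proves (5).

Now extend each $A_{c,s}$ to $A_{c,s}^+$ by Lemma 3, and define
$$\omega(A):=\sum_c\sum_{s\ge1}\frac{\varphi^{1-J}}{(1+\eta)^{s}}\ \mathbb E\Big[p^{-|A_{c,s}|}\,\varepsilon^{-|A^+_{c,s}\setminus A_{c,s}|}\ \mathbb I(A_{c,s}^+=A)\Big].$$
These weights are supported on sets of size at least $J+1$. By Lemma 3 and (5), every bad set has $\omega[T]\ge1$. Since $p\le\varepsilon$,
$$\sum_A\omega(A)p^{|A|}\le\frac{(C+1)\varphi^{1-J}}{\eta}\le3J^2C^{1/J}.$$
As $p^{-J}=e\,\Phi(C)$, Proposition 1 and Lemma 1(a) give the upper bound.

**Lower bound.** Fix a real $D\ge2$, and evaluate $\lambda,\varphi,z,p_0$ at $D$. We construct an instance that needs at least $\Phi(D)$ schemes.

Under $\mathbb P_y$, let $\zeta_1,\zeta_2,\dots$ be independent Bernoulli variables of mean $y$. Put $R_b:=\sum_{i\le b}(\zeta_i-\varepsilon)$, and let $\tau$ be the first $b$ with $R_b>(1-\varepsilon)J$. Then $R_\tau\le(1-\varepsilon)(J+1)$. Wald's identity and (3) give
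$$\mathbb E_z\tau\le\frac{(1-\varepsilon)(J+1)}{z-\varepsilon}\le\frac H2,\qquad\text{where }H:=\frac{16J^2}\varepsilon.$$
By Markov's inequality, some integer $b\le H$ has $\mathbb P_z(\tau=b)\ge1/(2H)$. Necessarily $b>J$.

We have $z/p_0=e^{(1-\varepsilon)\lambda}$ and $(1-z)/(1-p_0)=e^{-\varepsilon\lambda}$. Hence the likelihood ratio of $\mathbb P_{p_0}$ to $\mathbb P_z$ on the first $b$ steps is $e^{-\lambda R_b}$, and
$$\mathbb P_{p_0}\Big(\sum_{i\le b}\zeta_i>J+\varepsilon(b-J)\Big)\ \ge\ \mathbb P_{p_0}(\tau=b)\ \ge\ \frac{D^{-1-1/J}}{2H}=:\beta.$$

Let $X$ have $r:=\lceil4JH^2/p_0\rceil$ elements, and let $k:=\lceil p_0r\rceil$. By (2), both $k$ and $r-k$ are at least $H^2$. Fix a $k$-set $T$ and draw $b$ elements of $X$ uniformly with replacement. With probability at least $\beta$, more than $J+\varepsilon(b-J)$ draws fall in $T$. Given which draws fall in $T$, a repetition occurs with probability at most $\binom b2/H^2\le1/2$. So a uniformly random $b$-subset of $X$ makes $T$ violate (1) with probability at least $\beta/2$.

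Choose $\lceil2r/\beta\rceil$ such subsets $B_c$ independently. The probability that some $k$-set satisfies (1) is at most $2^re^{-r}<1$. For some choice, then, every set satisfying (1) has at most $k-1<p_0r$ elements. By Lemma 1(b), the resulting instance needs at least $p_0^{-J}=\Phi(D)$ schemes. Since $1/p_0\le D^{1/J}/\varepsilon$, it has at most $\kappa J^7\varepsilon^{-4}D^{1+2/J}$ groups, where $\kappa\ge1$ is an absolute constant.

Finally, let $\rho:=\kappa J^7\varepsilon^{-4}C^{2/J}$. If $C\ge2\rho$, take $D=C/\rho$. The instance has at most $C$ groups, and $\Phi(D)\ge\Phi(C)/\rho$ by (3). If $C<2\rho$, then Theorem 1 and (3) give $K\ge\varepsilon^{-J}\ge\Phi(C)/(2\rho)$. ∎

## C Supplemental Material: Proofs of Statements in Section 4

For the upper bounds, fix an optimal $X$ and consider only the failure sets inside $X$. All of them have size at most $J$. Write $a(T):=\sum_{v\in T}a_v$ and $\Gamma:=(J+1)^2/\varepsilon$.

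### C.1 Reduction to Additive Weights

**Lemma 4.** *For each $c\in\{0,\dots,C\}$, there are weights $a^c\ge0$ on $X$ with $a^c(X)\le\Gamma$ and the following property. If $a^c(T\setminus F)<1$ for some failure set $F$, then $T$ is not $c$-bad.*

*Proof.* If $g_c=0$, take $a^c=0$. Otherwise, let $P\subseteq\mathcal N_c$ be inclusion-minimal such that $|P\cap\operatorname{cov}(F)|\ge g_c$ for all failure sets $F$. Call $F$ *tight* if equality holds. By minimality, each $n\in P$ is covered under some tight set. So $n$ has a monitor outside the intersection of all tight sets.

That intersection is already attained by at most $J+1$ tight sets. Indeed, take one of them, and for each of its elements outside the intersection take another that omits it. Every $n\in P$ is covered under one of these sets, so $|P|\le(J+1)g_c$.

For each $n\in P$, mark $\min\{|S_n|,J+1\}$ elements of $S_n$. Let $a^c_v$ be the number of nodes that mark $v$, divided by $\varepsilon g_c$. Then $a^c(X)\le\Gamma$. A node of $P$ that is covered under $F$ has a marked monitor outside $F$. If the node is not covered under $T$, this monitor lies in $T\setminus F$. Hence $f_c(T)\ge g_c-\varepsilon g_c\,a^c(T\setminus F)$. ∎

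### C.2 Separate Failure Budgets

*Proof of Theorem 3(a).* Let $X_i$ be the set of monitors in block $i$. Call $T_i\subseteq X_i$ *light* if, for each $c$, some $F\subseteq X_i$ with $|F|\le J_i$ has $a^c(T_i\setminus F)<1/m$. By Lemma 4, a union of one light set from each block is acceptable.

On the $(J_i+1)$-subsets of $X_i$, define
$$\omega(A):=(J_i+1)!\sum_c\prod_{v\in A}m\,a_v^c.$$
Suppose that $T_i$ fails to be light because of $c$. Sum $\prod_l m\,a^c_{v_l}$ over all sequences of $J_i+1$ distinct elements of $T_i$, starting with the last element. Each successive sum contributes a factor of at least one, so $\omega[T_i]\ge1$.

The total weight is at most $(C+1)(m\Gamma)^{J_i+1}$. Apply Proposition 1 with $1/p=m\Gamma(C+1)^{1/(J_i+1)}$ and $M=1$. It covers the failure sets of block $i$ by $O_J(\varepsilon^{-J_i}C^{J_i/(J_i+1)})$ light sets. Taking all unions across blocks proves the upper bound.

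For the lower bound, use the last construction of Section B.2 in each block, with budget $J_i$ and at most $\lfloor C/m\rfloor\ge C/(2m)$ groups. Condition (1) forces $|T\cap X_i|\le J_i$ for all $i$. Lemma 1(b) then gives $K\ge\prod_i\binom{|X_i|}{J_i}$, which has the stated order. ∎

### C.3 Upward Closed Uncertainty Sets

*Proof of Theorem 3(b).* The lower bound is part (a) with every $J_i=1$. For the upper bound, put
$$q:=\lceil\Gamma\sqrt{C+1}\,\rceil\ge J,\qquad w_{uv}:=\sum_ca^c_ua^c_v.$$
Call $v$ a *hub* if $\sum_{u\ne v}w_{uv}>q$. These degrees sum to at most $q^2$, so there are at most $q$ hubs.

Let $\mathcal H$ be a nonempty family of subsets of $X$, closed under taking subsets, whose members have size at most $j\le J$. Call $T$ *$\mathcal H$-safe* if for each $c$ there is $F\in\mathcal H$ with $a^c(T\setminus F)<1$. We prove by induction on $j$ that $\mathcal H$ is covered by $O_j(q^j)$ such sets. By Lemmas 4 and 1(a), the case $j=J$ proves the theorem. For $j=0$, the empty set suffices.

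*Members containing a hub.* For a hub $v$ with $\{v\}\in\mathcal H$, apply the induction hypothesis to $\{F\setminus\{v\}:v\in F\in\mathcal H\}$, and add $v$ to every resulting set. These sets are $\mathcal H$-safe and cover the members containing $v$. All hubs together contribute $O_j(q^j)$ sets.

*Members containing no hub.* Color the non-hubs $v$ with $\{v\}\in\mathcal H$ independently and uniformly with $q$ colors. Each remaining member lies in one of the $\binom qj$ unions $V$ of $j$ color classes. Fix such a $V$, and define the load of $v\in V$ and the weight of $V$ by
$$\ell_v:=\sum_{u\in V\setminus\{v\}}\min\{1,w_{uv}\},\qquad Q:=\sum_{\{u,v\}\subseteq V}\min\{1,w_{uv}\}=\tfrac12\ell(V).$$

Give each element of load at least $1/(2j)$ its own bin. Pack the other elements, which we call *small*, into bins of load less than $1/j$, so that all but at most one of these bins have load at least $1/(2j)$. There are at most $1+4jQ$ bins in total. For $F\in\mathcal H$ with $F\subseteq V$, let $T$ be the union of the bins that meet $F$. At most $(2+4jQ)^j$ different sets $T$ arise.

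We check that each such $T$ is $\mathcal H$-safe. Let $L$ be its set of small elements. Then $T\setminus F\subseteq L$ and $\ell(L)<1$. No term in the load of a small element is truncated, so for every $c$,
$$\sum_{v\in L}a^c_v\;a^c(T\setminus\{v\})\le\ell(L)<1.$$
If $a^c(L)<1$, then $F$ is the required member of $\mathcal H$. Otherwise, some $v\in L$ has $a^c(T\setminus\{v\})<1$, and $\{v\}\in\mathcal H$ is the required member.

It remains to bound the moments of $Q$. The set $V$ contains each colored element independently with probability $j/q$. Let $U$ be any set of at most $2j$ colored elements. Separating pairs according to whether two, one or none of their elements lie in $U$, we obtain
$$\mathbb E[Q\mid U\subseteq V]\ \le\ \binom{2j}2+2j\cdot q\cdot\frac jq+\frac{q^2}2\Big(\frac jq\Big)^2\ \le\ 5j^2.$$
Expanding $Q^i$ as a sum over $i$-tuples of pairs now gives $\mathbb E\,Q^{i+1}\le5j^2\,\mathbb E\,Q^i$ for $0\le i<j$. Hence $\mathbb E(2+4jQ)^j=O_j(1)$. Summing over the $\binom qj$ choices of $V$, some coloring uses $O_j(q^j)$ sets in total. This completes the induction. ∎
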